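# The optimal enumeration exponent for estimating the lower bound of cost efficiency under price ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the prices of $m$ inputs are known only as ranges, a theorem of Mostafaee and Saljooghi gives the lower bound of cost efficiency through $2^m$ linear programs. This paper finds the exponential rate at which the number of programs must grow for a prescribed accuracy. Fix $1<\alpha<\rho$, and suppose that each upper price is at most $\rho$ times the lower price. Then $2^{(R+o(1))m}$ of the programs determine the lower bound within the factor $\alpha$, where $R=R(\rho,\alpha)<1$ is given by an explicit max–min formula. This exponent is optimal in the worst case among all methods, including adaptive and randomized ones, that see the other units only through cost minimization programs. For unrestricted algorithms and rational $\rho$, one program gives the factor $\rho$, and every smaller factor is NP-hard to achieve. The negative results allow the number of outputs to grow.

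**Keywords:** DEA; Cost efficiency; Range data; Extreme point; Approximation; Query complexity

## 1. Introduction

In data envelopment analysis (DEA), the cost efficiency of a decision making unit (DMU) compares the least cost of its outputs with the cost it actually incurs. If the data and prices are given as ranges, the measure also has a range. Its lower bound is the efficiency that the unit can claim in every admissible scenario, and computing it is a nonconvex problem.

Kuosmanen and Post [14,15] and Camanho and Dyson [3] studied efficiency bounds under incomplete price information. Mostafaee and Saljooghi [17] allowed ranges for inputs, outputs and prices together. They obtained the upper bound from one linear program, and the lower bound from $2^m$ programs, one for each extreme point of the price box. Later methods for the lower bound enumerate bases [9] or, for special price cones, spanning trees [16]. To our knowledge, this literature neither guarantees the accuracy of an exponentially smaller enumeration nor shows how many programs are necessary.

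In this paper we answer both questions. Suppose that no price can vary by more than a factor $\rho$, and that the lower bound is wanted within a factor $\alpha$, where $1<\alpha<\rho$ are fixed. We construct a family of $2^{(R+o(1))m}$ extreme points that suffices, where

$$
2^{R}<1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}<2 .
$$

The family depends on the data only through an ordering of the inputs. We prove that no method which accesses the other units only through cost minimization programs has a smaller worst-case exponent. A deterministic exact method of this kind needs $2^m-2$ programs, so allowing some error is essential for the saving. We also prove two hardness results for algorithms with full access to the data.

Section 2 fixes the model, and Section 3 studies the exponent $R$. Section 4 contains the main results, and Section 5 treats unrestricted algorithms. Section 6 compares the results with earlier work, Section 7 gives numerical values, and Section 8 concludes.

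## 2. Preliminaries

There are $n$ DMUs with $m\ge2$ inputs and $s$ outputs, all given as positive ranges. The input prices of the unit under assessment, $\mathrm{DMU}_o$, lie in $W=[w^L,w^U]$, where $w^L>0$. The *spread* of $W$ is $\max_i w_i^U/w_i^L$.

Put $\mathrm{DMU}_o$ at its largest inputs $x_o$ and smallest outputs $y_o$. Put every other unit at its smallest inputs and largest outputs. Let $X$ and $Y$ be the resulting data matrices, and define

$$
\theta(w)=\min\left\{\frac{wX\lambda}{wx_o}:Y\lambda\ge y_o,\ \lambda\ge0\right\}. \tag{1}
$$

For $v\in\{0,1\}^m$, let $w^v_i=w_i^L$ if $v_i=0$ and $w^v_i=w_i^U$ if $v_i=1$. Theorems 5 and 6 of [17] state that the least cost efficiency over all admissible data and prices is

$$
CE^L=\min_{w\in W}\theta(w)=\min_{v\in\{0,1\}^m}\theta(w^v). \tag{2}
$$

An *$\alpha$-estimate* is a number $\hat\theta$ with $CE^L\le\hat\theta\le\alpha\,CE^L$. It certifies that $CE^L\in[\hat\theta/\alpha,\hat\theta]$.

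We write $e$ for a vector of ones, $e_i$ for a unit vector, and $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and $H(t)=-t\log t-(1-t)\log(1-t)$. We use basic properties of entropy and the following standard estimates [4]:

$$
\binom hj\ge\frac{2^{hH(j/h)}}{h+1},\qquad
\log\binom hj=hH(t)+O(\log(h+2))\quad\text{if }|j-th|\le1 . \tag{3}
$$

The error term is uniform in $t\in[0,1]$ and $0\le j\le h$.

We also use *summation by parts* in this form: if $d_1\ge\dots\ge d_h\ge0$ and every partial sum $\xi_1+\dots+\xi_l$ is nonnegative, then $\sum_i d_i\xi_i\ge0$.

## 3. The enumeration exponent

Fix $\rho>1$. For $\pi,u,t\in[0,1]$, put

$$
g(t)=1+(\rho-1)t,\qquad q=\pi u+(1-\pi)t,
$$

$$
I(\pi,u,t)=H(q)-\pi H(u)-(1-\pi)H(t).
$$

Thus $I$ is the mutual information of two bits $A,Z$ with $\Pr(A=1)=\pi$, $\Pr(Z=1\mid A=1)=u$ and $\Pr(Z=1\mid A=0)=t$. In our application, $A$ says whether a price is high in the worst scenario, and $Z$ says whether it is high in a scenario that is evaluated.

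The function $I$ is nonnegative and convex in $(u,t)$. It vanishes at $u=t$, so it is nondecreasing in $u$ for $u\ge t$. It is positive if $0<\pi<1$ and $u\ne t$.

For $\alpha\ge1$, call $(u,t)$ *feasible for $(\pi,\alpha)$* if

$$
g(t)\,g(\pi)\le\alpha\,g(q). \tag{4}
$$

The pair $(1,0)$ is always feasible. Define

$$
r(\pi,\alpha)=\min\{I(\pi,u,t):(u,t)\text{ satisfies (4)}\},\qquad
R(\rho,\alpha)=\sup_{0\le\pi\le1}r(\pi,\alpha). \tag{5}
$$

Since (4) is a closed condition and $[0,1]^2$ is compact, $r$ is lower semicontinuous in $(\pi,\alpha)$.

The next lemma shows that one value of $t$ works for every $\pi$. This will allow us to treat inputs with very different cost shares without increasing the exponent.

**Lemma 1.** *Let $1<\alpha<\rho$ and $R=R(\rho,\alpha)$. There are $\pi^*\in(0,1)$ and $t^*\in[0,1)$ such that:*

*(i) $r(\pi^*,\alpha)=R>0$;*

*(ii) $g(t^*)<\alpha$;*

*(iii) for every $\pi\in[0,1]$, some pair $(u,t^*)$ is feasible for $(\pi,\alpha)$ and has $I(\pi,u,t^*)\le R$.*

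**Proof.** Put $a=(\alpha-1)/(\rho-1)$, so that $g(a)=\alpha$, and put $\kappa=g(t)/\alpha$. For $\pi\ge a$, inequality (4) is equivalent to

$$
u\ge U(\pi,t):=t+\kappa(1-a/\pi).
$$

On the rectangle $a\le\pi\le1$, $0\le t\le a$, we have $\kappa\le1$ and $t\le U\le1$. Define there $J(\pi,t)=I(\pi,U,t)$, for which $q=t+\kappa(\pi-a)$. Since $U$ is affine in $t$, the function $J$ is convex in $t$.

*Step 1: $J$ is quasiconcave in $\pi$.* For $a<\pi<1$, both $U$ and $q$ lie in $(0,1)$. Using $2U_\pi+\pi U_{\pi\pi}=0$, we find

$$
J_{\pi\pi}=\frac{\kappa^2}{\ln2}\left(\frac{a^2}{\pi^3U(1-U)}-\frac1{q(1-q)}\right).
$$

This has the sign of $a^2-\Phi(\pi)$, where

$$
\Phi(\pi)=\pi\cdot\frac{\pi U}{q}\cdot\frac{\pi(1-U)}{1-q}
=\pi\left(1-\frac{(1-\pi)t}{q}\right)\left(1-\frac{(1-\pi)(1-t)}{1-q}\right).
$$

All three factors are positive. The second is nondecreasing because $q$ increases with $\pi$. The third is nondecreasing because $1-q=c_0+\kappa(1-\pi)$, with $c_0=1-t-\kappa(1-a)\ge0$. Hence $\Phi$ increases.

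It follows that $J(\cdot,t)$ is convex on an initial interval and concave on the rest. On the initial interval it is nondecreasing, since $J\ge0$ and $J(a,t)=0$. It is therefore quasiconcave.

By Sion's minimax theorem [19], a continuous function on a compact rectangle that is quasiconcave in one variable and convex in the other has a saddle point. So there is $(\pi^*,t^*)$ with

$$
J(\pi,t^*)\le J^*:=J(\pi^*,t^*)\le J(\pi^*,t) \tag{6}
$$

throughout the rectangle. As $J$ vanishes for $\pi\in\{a,1\}$ and is positive in between, we have $a<\pi^*<1$ and $J^*>0$.

*Step 2: $t^*<a$.* Suppose that $t^*=a$. At $t=a$ we have $q=\pi$ and $1-U=a(1-\pi)/\pi$.

We first show that $\pi^*>1/2$. This is clear if $a\ge1/2$. Otherwise $J_\pi(1/2,a)=2aH'(a)>0$, and quasiconcavity places every maximizer of $J(\cdot,a)$ to the right of $1/2$.

Next, $U_t\ge1$ and

$$
J_t=\pi U_t\,[H'(q)-H'(U)]+(1-\pi)[H'(q)-H'(t)].
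$$

With $d=(\pi^*-a)/a>0$, this gives

$$
J_t(\pi^*,a)\ge\pi^*\log\left(1+\frac d{\pi^*}\right)-(1-\pi^*)\log\left(1+\frac d{1-\pi^*}\right)>0,
$$

because $y\log(1+d/y)$ is strictly increasing for $y>0$. This contradicts the second inequality in (6), and (ii) follows.

*Step 3: $R=J^*$.* For $\pi\le a$, the pair $(t^*,t^*)$ is feasible and has $I=0$. For $\pi\ge a$, the pair $(U(\pi,t^*),t^*)$ is feasible and has $I\le J^*$. Thus $R\le J^*$.

The formula for $J(\pi^*,\cdot)$ defines a convex function on the whole interval $\{t\ge0:U(\pi^*,t)\le1\}$. By (6) and Step 2, $t^*$ is a local, hence global, minimizer on this interval. Every pair $(u,t)$ feasible for $(\pi^*,\alpha)$ has $1\ge u\ge U(\pi^*,t)\ge t$. Therefore

$$
I(\pi^*,u,t)\ge J(\pi^*,t)\ge J^* .
$$

So $r(\pi^*,\alpha)=J^*=R$, which proves (i) and (iii). □

**Theorem 1.** *Let $B(\alpha)=1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$. For $1<\alpha<\rho$,*

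$$
0<R(\rho,\alpha)<\log B(\alpha)<1 .
$$

*Moreover, $R\to\log B(\alpha)$ as $\rho\to\infty$ with $\alpha$ fixed, and $R\to1$ as $\alpha\downarrow1$ with $\rho$ fixed.*

**Proof.** Put $\beta=B(\alpha)-1=2^{-\alpha H(1/\alpha)}<1/\alpha$. With $y=\pi/\alpha$,

$$
I(\pi,1/\alpha,0)=H(y)+y\log\beta .
$$

The maximum is $\log(1+\beta)$, attained at $y=\beta/(1+\beta)<1/\alpha$. The function $I(\pi^*,u,0)$ is strictly increasing in $u$, and $U(\pi^*,0)<1/\alpha$. Hence $R\le J(\pi^*,0)<\log B(\alpha)$.

Fix $\pi\in(0,1)$. Inequality (4) implies $g(t)\le\alpha/\pi$ and $q\ge(\pi-a)/\alpha$. As $\rho\to\infty$, every limit point of feasible pairs therefore has $t=0$ and $u\ge1/\alpha$. Thus $\liminf R\ge I(\pi,1/\alpha,0)$, and maximizing over $\pi$ gives the first limit.

For $(\pi,\alpha)=(1/2,1)$, only $(1,0)$ is feasible, so $r(1/2,1)=1$. Lower semicontinuity gives the second limit. □

## 4. Estimating the lower bound by linear programming

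### 4.1. A sufficient number of programs

The following theorem replaces the set of all extreme points in (2) by an exponentially smaller family.

**Theorem 2.** *Fix $1<\alpha<\rho$. For each $m$ there is a set $F_m\subseteq\{0,1\}^m$, depending only on $m,\rho,\alpha$, with*

$$
|F_m|\le2^{R(\rho,\alpha)m+O(\sqrt m\log m)}
$$

*and the following property. Suppose that $W$ has spread at most $\rho$, and number the inputs so that $(w_i^U-w_i^L)x_{io}$ is nonincreasing. Then*

$$
CE^L\le\min_{c\in F_m}\theta(w^c)\le\alpha\,CE^L . \tag{7}
$$

**Comment 1.** The implied constant depends only on $\rho$ and $\alpha$. The proof uses only that the attainable input vectors are nonnegative and independent of the prices. It therefore also covers variable returns to scale and free disposal hull technologies.

We first construct a family for one block of $k\ge2$ inputs. Take $t^*$ from Lemma 1 and put $\mu=g(t^*)\in[1,\alpha)$. Let $\sigma=(i_1,\dots,i_h)$ be a possibly empty sequence of distinct elements of $[k]$, and put $\pi=1-h/k$. A word $c\in\{0,1\}^k$ *serves* $\sigma$ if

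$$
c_{i_1}+\dots+c_{i_l}\le t^*l\qquad(l=1,\dots,h), \tag{8}
$$

$$
\alpha\sum_{i=1}^k g(c_i)\ge\mu k\,g(\pi)-\alpha(\rho-1). \tag{9}
$$

**Algorithm.** Start with $C_k=\emptyset$. While some sequence is not served by a word in $C_k$, add a word that serves the largest number of such sequences.

**Lemma 2.** *The algorithm stops with $|C_k|\le2^{Rk+O(\log k)}$.*

**Proof.** Fix $\sigma$, and take $u$ from Lemma 1(iii). Put $j=\lfloor t^*h\rfloor$ and $j'=\lceil u(k-h)\rceil$, so that $|j+j'-kq|<1$. Consider the words with $j$ ones on the positions of $\sigma$ and $j'$ ones elsewhere. Each has $\sum_i g(c_i)\ge kg(q)-(\rho-1)$, and so satisfies (9) by (4).

For (8) we use the rotation argument of the cycle lemma [5]. The numbers $c_{i_l}-t^*$ have nonpositive sum. Rotate them cyclically so that they start just after a largest partial sum, the empty sum included. All partial sums are then nonpositive. Hence at least a fraction $1/k$ of the words considered satisfy (8).

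Now choose a number of ones uniformly from $\{0,\dots,k\}$, and then a uniform word with that many ones. By (3), this word serves $\sigma$ with probability at least

$$
\frac1{k(k+1)}\cdot\frac{\binom hj\binom{k-h}{j'}}{\binom k{j+j'}}
\ge2^{-kI(\pi,u,t^*)-O(\log k)}\ge p_k,
$$

where $p_k=2^{-Rk-O(\log k)}$ does not depend on $\sigma$. The distribution of the word does not depend on $\sigma$ either. By averaging, each step of the algorithm serves at least a fraction $p_k$ of the remaining sequences. There are fewer than $3\,k!$ sequences, so $|C_k|\le1+p_k^{-1}\ln(3\,k!)$. □

**Proof of Theorem 2.** Let $k=\lceil\sqrt m\rceil$, and let $k_0$ be the least integer with

$$
k_0\ge\frac{2\alpha\rho k}{\alpha-\mu},\qquad k_0\equiv m\pmod k .
$$

Then $k_0=O(\sqrt m)$. If $k_0\ge m$, take $F_m=\{0,1\}^m$. Otherwise, split the inputs after the first $k_0$ into consecutive blocks of length $k$. There are at most $k$ blocks. Set

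$$
F_m=\{0,1\}^{k_0}\times C_k^{(m-k_0)/k}.
$$

Lemma 2 gives the size bound, and the first inequality in (7) follows from (2).

Let $v\in\{0,1\}^m$ and a feasible $x^*=X\lambda^*$ satisfy $CE^L=w^vx^*/w^vx_o$. Put

$$
\Delta_i=\frac{w_i^U-w_i^L}{\rho-1},\qquad f_i=w_i^L-\Delta_i .
$$

The assumption on the spread gives $f_i\ge0$, and $w_i^c=f_i+\Delta_i g(c_i)$ for every binary $c$.

Choose $c\in F_m$ as follows. On the first $k_0$ coordinates, let $c=v$. In each block, list the indices with $v_i=0$ in nonincreasing order of $\Delta_ix_i^*$, and use a word of $C_k$ that serves this list. We claim that

$$
w^cx^*\le\mu\,w^vx^*,\qquad \alpha\,w^cx_o\ge\mu\,w^vx_o . \tag{10}
$$

In each block, (8) and summation by parts give

$$
\sum_{i:\,v_i=0}\Delta_ix_i^*\,g(c_i)\le\mu\sum_{i:\,v_i=0}\Delta_ix_i^* .
$$

At every other coordinate $c_i\le v_i$, so $g(c_i)\le\mu g(v_i)$. Also $f_i\le\mu f_i$. Adding these bounds proves the first inequality in (10).

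For the second, put $\xi_i=\alpha g(c_i)-\mu g(v_i)$. Each of the first $k_0$ terms is at least $\alpha-\mu$. By (9), the terms of a complete block sum to at least $-\alpha(\rho-1)$. Every single term is at least $-\mu\rho$. Thus the first $k_0$ partial sums are positive, and each later partial sum is at least

$$
k_0(\alpha-\mu)-k\alpha(\rho-1)-k\mu\rho\ge0 .
$$

The numbers $\Delta_ix_{io}$ are nonincreasing, so summation by parts yields

$$
\alpha\,w^cx_o-\mu\,w^vx_o=(\alpha-\mu)\sum_i f_ix_{io}+\sum_i\Delta_ix_{io}\xi_i\ge0 .
$$

This proves (10). Therefore $\theta(w^c)\le w^cx^*/w^cx_o\le\alpha\,CE^L$. □

**Comment 2.** Given $t^*$, constructing $C_k$ takes $2^{O(\sqrt m\log m)}$ arithmetic operations. For rational $\rho,\alpha$ and any $\varepsilon>0$, one may replace $t^*$ by a nearby rational number in $[0,a)$. By continuity of $J$, the construction then uses only rational arithmetic and has exponent at most $R+\varepsilon$.

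### 4.2. A necessary number of programs

A *cost query* specifies any price vector $p\ge0$ and any output target $y\ge0$. It returns optimal primal and dual solutions of

$$
\min\{pX\lambda:Y\lambda\ge y,\ \lambda\ge0\}=\max\{\eta y:\eta Y\le pX,\ \eta\ge0\}. \tag{11}
$$

A *query method* knows $m,s,n,W,x_o,y_o$, and learns about the other units only through cost queries. It may choose its queries adaptively, use prices outside $W$, and do unlimited computation between queries. Its guarantee must hold whichever optimal solutions are returned. Both (2) and (7) are query methods.

**Theorem 3.** *Fix $\rho>1$.*

*(a) Let $1<\alpha<\rho$. A randomized query method that returns an $\alpha$-estimate with probability at least $2/3$ on every instance needs at least $2^{(R(\rho,\alpha)-o(1))m}$ queries in the worst case.*

*(b) A deterministic query method that computes $CE^L$ exactly needs at least $2^m-2$ queries in the worst case.*

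*Both statements hold already for exact positive input and output data, with $W=[1,\rho]^m$, $s=m$ and $n=m^2+2$.*

We hide one unit in an instance where $\mathrm{DMU}_o$ would otherwise be efficient at all admissible prices. Fix $\delta>0$. The instance $\mathcal I_0$ consists of:

- $\mathrm{DMU}_o$, with $x_o=y_o=e$;
- for each $i\in[m]$, a unit with inputs $e_i+\delta e$ and outputs $e_i+\delta e$;
- for each ordered pair $i\ne l$, a unit with inputs $\rho e_l+\delta e$ and outputs $e_i+\delta e$;
- a last unit, which is a copy of $\mathrm{DMU}_o$.

For $p=w\in W$, the vector $\eta=w$ is dual feasible in (11). Hence $CE^L=1$ in $\mathcal I_0$.

For a nonempty proper subset $T\subset[m]$, write $e_T$ for its indicator vector and $z(T)=\sum_{i\in T}z_i$. For $b>0$, put $\delta'=\delta b|T|$. The instance $\mathcal I(T,b)$ is obtained by giving the last unit inputs $be_T+\delta'e$ and outputs $(1+\delta')e$. Let $\bar w^T$ equal $1$ on $T$ and $\rho$ elsewhere. Using only the last unit in (1), we see that in $\mathcal I(T,b)$

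$$
CE^L\le\frac1{1+\delta'}\left(\frac{b\,\bar w^T(T)}{\bar w^T([m])}+\delta'\right). \tag{12}
$$

For each query, fix an optimal answer in $\mathcal I_0$ that gives weight zero to the last unit. This is possible because that unit is a copy of $\mathrm{DMU}_o$.

**Lemma 3.** *For each query there is $z\in W$ such that the fixed answer is also optimal in every instance $\mathcal I(T,b)$ with $b\,z(T)\ge z([m])$.*

**Proof.** Let $\eta$ be the fixed dual solution. The constraint of $\mathrm{DMU}_o$ gives $\gamma:=pe-\eta e\ge0$. Put $p_i'=p_i+\delta\gamma$. The other dual constraints give

$$
\eta_i\le p_i',\qquad \eta_i\le\rho p_l+\delta\gamma\le\rho p_l'\quad(l\ne i).
$$

Let $\nu=\min_l p_l'$. The vector with coordinates $\min\{p_i',\rho\nu\}$ equals $\nu z$ for some $z\in W$; if $\nu=0$, take $z=e$. Then $\eta\le\nu z\le p'$.

In $\mathcal I(T,b)$, the primal solution remains feasible and has the same cost. The only new dual constraint is

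$$
(1+\delta')\eta e\le b\,p(T)+\delta'pe,
$$

which is equivalent to $\eta e\le b\,p'(T)$. It holds because

$$
\eta e\le\nu z([m])\le b\nu z(T)\le b\,p'(T). \qquad\square
$$

Say that $z$ *exposes* $T$ if $b\,z(T)<z([m])$. The next lemma bounds the number of sets that one query can expose.

**Lemma 4.** *Let $0<h<m$, $\pi=1-h/m$, $\alpha'\ge1$ and $b=g(\pi)/(\alpha'(1-\pi))$. Any $z\in W$ exposes at most a fraction $(m+1)2^{-m\,r(\pi,\alpha')}$ of the $h$-element subsets of $[m]$.*

**Proof.** Let $\mathcal A$ be the family of exposed $h$-element sets, assumed nonempty. Let $a_i$ be the fraction of its members that omit $i$. The $a_i$ have mean $\pi$, and subadditivity of entropy gives $\log|\mathcal A|\le\sum_iH(a_i)$.

Choose an index $\iota$ uniformly from $[m]$. Given $\iota=i$, draw independent bits $A,Z$ with means $a_i$ and $(z_i-1)/(\rho-1)$, respectively. Put $u=\Pr(Z=1\mid A=1)$ and $t=\Pr(Z=1\mid A=0)$.

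Averaging $b\,z(T)<z([m])$ over $T\in\mathcal A$ and dividing by $m$ gives

$$
b(1-\pi)g(t)<g(q).
$$

So $(u,t)$ is feasible for $(\pi,\alpha')$. By conditional independence,

$$
\frac1m\sum_iH(a_i)=H(A\mid\iota,Z)\le H(A\mid Z)=H(\pi)-I(\pi,u,t)\le H(\pi)-r(\pi,\alpha').
$$

The first estimate in (3) completes the proof. □

**Proof of Theorem 3.** On $\mathcal I(T,b)$, let each query return its fixed answer for $\mathcal I_0$ whenever that answer is optimal.

(a) For large $m$, take $h=\lfloor(1-\pi^*)m\rfloor$, $\pi_m=1-h/m$ and $\alpha_m=\alpha+1/m$. Take $b$ as in Lemma 4, with $\alpha'=\alpha_m$. Choose $\delta$ so small that $1/\alpha_m+\delta bh<1/\alpha$.

By (12), every $\mathcal I(T,b)$ with $|T|=h$ has $CE^L<1/\alpha$. An $\alpha$-estimate is therefore below $1$ on these instances, and at least $1$ on $\mathcal I_0$.

Choose $T$ uniformly among the $h$-element sets. Run the method on $\mathcal I_0$ and on $\mathcal I(T,b)$ with the same random bits. The two outputs must differ with probability at least $1/3$. By Lemma 3, they can differ only if a query in the run on $\mathcal I_0$ exposes $T$. That run is independent of $T$. If the method makes at most $N$ queries, Lemma 4 gives

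$$
N\ge\frac{2^{m\,r(\pi_m,\alpha_m)}}{3(m+1)} .
$$

By lower semicontinuity and Lemma 1(i), $\liminf r(\pi_m,\alpha_m)\ge R$.

(b) Suppose that the method makes fewer than $2^m-2$ queries on $\mathcal I_0$. Then some $\bar w^T$, with $T$ nonempty and proper, differs from all the vectors $z$ assigned to these queries by Lemma 3.

The ratio $z(T)/z([m])$ has $\bar w^T$ as its unique minimizer on $W$. Hence we can choose $b$ so that $\bar w^T$ exposes $T$, while none of the assigned vectors does. The method then gives the same output on $\mathcal I(T,b)$ as on $\mathcal I_0$. But (12) gives $CE^L<1$ in $\mathcal I(T,b)$, a contradiction. □

## 5. Extension to unrestricted algorithms

We now allow an algorithm to read all the data, which are rational. Both reductions below use *menu instances*. In such an instance $x_o>0$ and $y_o=e$, and every other unit has nonnegative inputs and produces one unit of a single output. Let $M_l\ne\emptyset$ be the set, or menu, of units producing output $l$. Then

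$$
\theta(w)=\min\left\{1,\ \frac1{wx_o}\sum_{l=1}^s\min_{j\in M_l}wx_j\right\}. \tag{13}
$$

**Note.** The data can be made positive by replacing $(x_j,y_j)$ with $(x_j+\delta x_o,\ y_j+\delta y_o)$ for $j\ne o$. The new units belong to the old technology, so $\theta(w)$ does not decrease. A choice of one unit from each menu remains feasible, so $\theta(w)$ increases by at most $\delta s$. Any constant gap is thus preserved, up to an arbitrarily small loss.

### 5.1. Polynomial time

We use the label cover theorem [1,18]. An instance consists of a bipartite graph $(A,B,E)$ without isolated vertices and a map $\varphi_{uv}:\Sigma_A\to\Sigma_B$ for each edge $uv$. A labelling satisfies $uv$ if $\varphi_{uv}$ maps the label of $u\in A$ to that of $v\in B$. For every $\varepsilon>0$, there are fixed finite label sets for which it is NP-hard to distinguish two cases: some labelling satisfies all edges, or none satisfies more than a fraction $\varepsilon$ of them.

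**Theorem 4.** *Fix a rational $\rho>1$. If $W$ has spread at most $\rho$, then $\theta(w^L)$ is a $\rho$-estimate. For every fixed $\alpha\in[1,\rho)$, computing an $\alpha$-estimate is NP-hard when $m$ and $s$ are part of the input, even for exact positive data and $W=[1,\rho]^m$.*

**Proof.** For $w\in W$ and $x\ge0$, we have $w^Lx\le wx$ and $w^Lx_o\ge wx_o/\rho$. This proves the first statement.

For the second, choose an integer $K$ with $g(1-1/K)>\alpha$. Then choose $\varepsilon>0$ with

$$
1-\rho\sqrt{K\varepsilon}>\frac{\alpha}{g(1-1/K)}. \tag{14}
$$

Given a label cover instance, create an input $(v,\omega)$ for each $v\in B$ and each map $\omega:\Sigma_B\to[K]$. Let $\mathrm{DMU}_o$ use $\deg v$ units of it. Create one output for each $u\in A$, whose menu has one unit for each $\sigma\in\Sigma_A$. This unit uses $K$ units of input $(v,\omega)$ if $uv\in E$ and $\omega(\varphi_{uv}(\sigma))=1$, and none otherwise. The construction has polynomial size.

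A choice of one unit from each menu is a labelling of $A$. Let $\nu_v(\tau)$ be the fraction of edges at $v$ along which this labelling maps to $\tau\in\Sigma_B$. The chosen units together use $x(v,\omega)=(\deg v)\,\xi(v,\omega)$, where

$$
\xi(v,\omega)=K\sum_{\tau:\ \omega(\tau)=1}\nu_v(\tau).
$$

Take expectations with $v$ chosen proportionally to its degree and $\omega$ uniform. Then $wx/wx_o=\mathbb E[w\xi]/\mathbb E[w]$.

Suppose first that a labelling satisfies all edges. Then $\xi=K$ with probability $1/K$, and $\xi=0$ otherwise. Set $w=1$ where $\xi=K$, and $w=\rho$ elsewhere. This gives $CE^L\le1/g(1-1/K)$.

Suppose instead that no labelling satisfies more than a fraction $\varepsilon$ of the edges. Then $\mathbb E\max_\tau\nu_v(\tau)\le\varepsilon$ for every labelling of $A$. Since the values $\omega(\tau)$ are independent,

$$
\mathbb E(\xi-1)^2=(K-1)\,\mathbb E\sum_\tau\nu_v(\tau)^2\le K\varepsilon .
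$$

For every $w\in W$ it follows that

$$
\frac{\mathbb E[w\xi]}{\mathbb E[w]}\ge1-\rho\,\mathbb E|\xi-1|\ge1-\rho\sqrt{K\varepsilon}.
$$

By (13), the same bound holds for $CE^L$. By (14) and the Note, an $\alpha$-estimate distinguishes the two cases. □

### 5.2. Exponential time

Theorem 1 shows that the optimal exponent of query methods tends to 1 as $\alpha\downarrow1$. There is a conditional counterpart for all deterministic algorithms. The strong exponential time hypothesis (SETH) [12] asserts that, for every $\varepsilon>0$, there is $K$ such that no deterministic algorithm decides $K$-SAT on $N$ variables in time $O(2^{(1-\varepsilon)N})$.

**Theorem 5.** *Assume SETH. For every rational $\rho>1$, every $\varepsilon\in(0,1)$ and every $C\ge1$, there is $\alpha>1$ with the following property. No deterministic algorithm computes $\alpha$-estimates for all instances of spread at most $\rho$ in time $O(2^{(1-\varepsilon)m}L^C)$, where $L$ is the length of the instance.*

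**Proof.** Take $K$ from SETH for $\varepsilon/4$. Given a $K$-SAT formula, split its variables into $k\ge K$ equal groups, adding dummy variables if necessary. The constant $k$ is chosen below.

Let $\ell=\lceil(1+\varepsilon/2)N/k\rceil$. Fix $\beta\in(0,1/2)$ with $H(\beta)\le1-1/(1+\varepsilon/2)$. A Hamming ball of radius $\beta\ell$ contains at most $2^{H(\beta)\ell}$ words. Greedy selection therefore gives $2^{N/k}$ words of length $\ell$ at pairwise distance at least $\beta\ell$. Use these codewords to encode the assignments of each group.

Create $\ell$ inputs for each group, each with price range $[1,\rho]$ and $x_{io}=1$. Add an input $0$ with fixed price $w_0=1$ and $x_{0o}=k\ell$. Thus $m=(1+\varepsilon/2)N+O(1)$.

Create one output for each set $G$ of $K$ groups, so that $s=\binom kK$. Its menu $M_G$ has one unit for each assignment to these groups that satisfies all clauses contained in them. If a menu is empty, the formula is unsatisfiable and we stop. For a unit whose assignment has encoding $z$, define the input vector $x_z$ by the identity of linear forms

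$$
wx_z=\frac1{2s}\left(wx_o+\sum_{i:\,z_i=1}(\rho w_0-w_i)+\sum_{i:\,z_i=0}(w_i-w_0)\right),
$$

where the sums run over the inputs of the groups in $G$. All coefficients are nonnegative. At an extreme point, (13) becomes

$$
\theta(w^v)=\min\left\{1,\ \frac12+\frac{\rho-1}{2s\,w^vx_o}\sum_G\min_{z\in M_G}\operatorname{dist}(v|_G,z)\right\},
$$

where $\operatorname{dist}$ is the Hamming distance. If the formula is satisfiable, then $CE^L=1/2$.

If it is unsatisfiable, take any $v$ and decode each group to a nearest codeword. The decoded assignment violates a clause, which is contained in some $G$. Every $z\in M_G$ differs from the decoded codeword in some group. By the triangle inequality, $\operatorname{dist}(v|_G,z)\ge\beta\ell/2$. Since $w^vx_o\le(1+\rho)k\ell$, we obtain

$$
CE^L\ge\frac{1+\gamma}2,\qquad \gamma=\frac{(\rho-1)\beta}{2s(1+\rho)k}.
$$

The constant $\gamma$ does not depend on $N$. For $\alpha=1+\gamma/2$, an $\alpha$-estimate decides satisfiability, also after a small perturbation as in the Note.

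The construction time and $L$ are at most $2^{O(KN/k)}N^{O(1)}$. An algorithm as in the statement would therefore decide $K$-SAT in time

$$
2^{(1-\varepsilon/2)N+O(CKN/k)}N^{O(1)}.
$$

For large enough $k$ this is $O(2^{(1-\varepsilon/4)N})$, a contradiction. □

## 6. Comparison with other works

### 6.1. Mostafaee and Saljooghi's method

Theorem 6 of [17] corresponds to $\alpha=1$, and Theorem 3(b) shows that a deterministic exact query method can save at most two of its $2^m$ programs in the worst case. For every fixed $1<\alpha<\rho$, Theorem 2 saves an exponential factor, and Theorem 3(a) shows that the new exponent is optimal among query methods. The methods of [9,16] address exact enumeration under weight restrictions, rather than the trade-off between effort and accuracy. The counterexamples of Fang and Li [8] concern the extreme point formula in [17] for the *upper* bound, which we do not use.

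### 6.2. Approximate brute force

The closest methodological work is that of Esmer, Kulik, Marx, Neuen and Sharma [6,7]. For monotone subset minimization with a membership oracle, they proved that the optimal base for an $\alpha$-approximation is the number $B(\alpha)$ in Theorem 1. We take from their work the plan of matching a nonadaptive covering family with an oracle lower bound, and of combining families over groups of elements to handle weights. Lemmas 2 and 4 also follow the pattern of the covering and converse arguments of rate–distortion theory [4].

In [6,7], a covering set must contain the optimal set, and the weights are known. Here a price may be wrong in either direction, and the objective is a ratio whose numerator has unknown weights $x^*$. Lemma 1 and condition (8) handle these differences. The resulting base is strictly below $B(\alpha)$ for every finite $\rho>\alpha$.

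### 6.3. Interval linear programming

For general linear programs with interval costs, Averbakh and Lebedev [2] proved that evaluating the maximum regret is strongly NP-hard. Hladík [11] proved that testing necessary optimality is co-NP-complete. Kasperski and Zieliński [13] obtained constant-factor hardness for minimizing the maximum regret, assuming the Unique Games Conjecture. Theorem 4 concerns the ratio (1) with positive DEA data, and gives its exact polynomial-time approximation threshold unless P = NP. Its reduction adapts the partition systems of Feige [10]. Encoding assignments by well-separated points, as in Theorem 5, is a familiar device; see, for example, [20].

## 7. Illustrative example

Suppose that each upper price exceeds the lower price by at most 50%, so that $\rho=1.5$. Table 1 lists approximate values of (5), together with the bound of Theorem 1, which holds for every spread. No proof depends on these numerical values.

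**Table 1.** Exponents of the number of linear programs.

| Factor $\alpha$ | Full enumeration (2) | $\log B(\alpha)$ | $R(1.5,\alpha)$ |
|---|---|---|---|
| 1.01 | 1 | 0.96 | 0.85 |
| 1.05 | 1 | 0.86 | 0.54 |
| 1.10 | 1 | 0.78 | 0.32 |
| 1.25 | 1 | 0.62 | 0.05 |

For $\alpha=1.1$, the saddle point is near $\pi=0.65$ and $t=0.08$, with $u\approx0.73$. In the critical case, a useful scenario thus keeps about 73% of the high prices of the worst scenario and wrongly raises about 8% of its low prices. The table describes growth rates. Because of the lower-order term in Theorem 2, no saving is claimed for small $m$.

## 8. Conclusions

For fixed $1<\alpha<\rho$ and price ranges of spread at most $\rho$, the number of cost queries necessary and sufficient in the worst case to estimate $CE^L$ within the factor $\alpha$ is $2^{(R(\rho,\alpha)+o(1))m}$. A fixed family of extreme points, applied after sorting the inputs, attains this rate. Adaptivity, randomization and dual information do not improve it.

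For unrestricted algorithms, we found the polynomial-time threshold, assuming P ≠ NP, and the limiting exponent as $\alpha\downarrow1$, assuming SETH. We have not shown that $R(\rho,\alpha)$ is optimal for such algorithms at intermediate values of $\alpha$. That question remains open, as does the corresponding exponent for general assurance regions.
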